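# The Number of Corrupted Data Sets That Localized Data-driven Consensus Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-follower consensus of $N$ identical unknown followers with $n$ states and $p$ inputs on a connected undirected follower graph. Each follower solves a linear matrix inequality (LMI) built from its own noisy data, and up to $f$ of the data sets violate the noise bound arbitrarily. If the local LMIs are feasible and $N\ge(np+1)f+1$, a vote weighted by the local Lyapunov matrices yields a consensus gain without any exchange of raw data.

Worst-case lower bounds are given for energy-bounded noise and for gains that are computed offline and converge to a common limit. They hold even if all data are pooled. The number $(np+1)f+1$ is optimal for single-input agents on every such graph, and for multi-input agents when the Laplacian eigenratio is close to one. On every such graph, at least $(np-p(p-1)/2+1)f+1$ followers are needed when $p\le n$. Finally, if $n\ge3$ and the followers exchange only the gains given by arbitrary solutions of their LMIs, no number of followers tolerates one corrupted data set.

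## I. Introduction

Direct data-driven control computes a feedback law from measured trajectories. The fundamental lemma [2] led to LMI designs [3] and to the informativity framework [4], in which one controller must work for every model that explains the data. For noisy data, the matrix S-lemma [5] turns this requirement into an LMI, provided that a valid noise bound is known.

These methods have been extended to synchronization [6], [7] and to samples scattered over a network [8]. Chang, Jiao and Li [1] introduced *localized* data-driven consensus, in which each agent computes a gain from its own data and the gains are then synchronized. Their result for noisy data [1, Theorem 4] assumes that the noise bound holds at every agent. Its protocol drives all gains to the gain of the leader, so the outcome rests on a single data set. Yet a sensor fault or a poisoning attack [9] can invalidate a data set while leaving its LMI feasible.

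Resilient aggregation has been used for model updates in multitask adaptive control [10]. Resilient vector consensus [11], [12] finds a point in the convex hull of the correct inputs, which in dimension $D$ takes $(D+1)f+1$ inputs. This guarantee does not suffice for gains, because stabilizing gains do not form a convex set [13]. It does suffice for the convex variables $(\Phi,K\Phi)$ of quadratic stabilization [14]. That route, however, asks for $(n(n+1)/2+np)f+1$ agents.

This paper asks how far the noise assumption of [1] can be weakened, keeping its local LMI. There are three contributions.

1. If the local LMIs are feasible, $(np+1)f+1$ followers tolerate $f$ corrupted data sets (Theorem 1). The followers exchange their Lyapunov matrices, but the dimension of these matrices drops out of the count. For $n=10$ and $p=f=1$, this gives 12 followers where the convex route gives 66.
2. For energy-bounded noise and offline gains with a common limit, this count is optimal if $p=1$ or if the eigenratio is close to one. On every admissible graph it is optimal within a factor of two when $p\le n$ (Theorem 2). Pooling the raw data does not help, and neither does a common linear time-invariant controller of any order.
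3. For $n\ge3$ and the same noise model, a protocol that sees only the local gains, as in [1], and accepts any solution of the local LMIs cannot tolerate one corrupted data set, whatever $N$ is (Theorem 3).

The existence step behind Theorem 1 is a known principle from voting theory and statistical depth [15]–[17]. To our knowledge, its link with Lyapunov certificates and the two impossibility results are new.

Section II presents the voting protocol, and Section III gives the lower bounds. Section IV treats protocols that exchange only gains. Section V contains an example, and Section VI concludes.

*Notations:* $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|_F$ is the associated norm. $|\cdot|$ is the Euclidean norm and $\rho(\cdot)$ the spectral radius. $e_k$ and $\mathbf 1$ are a coordinate vector and the all-ones vector, with sizes given by the context. Inequalities between symmetric matrices refer to definiteness.

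## II. Localized Data-driven Control with Corrupted Data

### A. Problem formulation

A leader, indexed by $0$, and $N\ge2$ followers obey

$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_0=0, \tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. The pair $(A,B)$ is controllable and unknown. Let $a_{ij}\ge0$ be the edge weights and $L_{ff}$ the follower block of the Laplacian matrix.

**Assumption 1.** The follower subgraph is undirected and connected, and at least one follower receives information from the leader.

Then $L_{ff}$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$, with $\lambda_1<\lambda_N$. As in [1], the followers know

$$\alpha=\frac{2}{\lambda_1+\lambda_N},\qquad \nu=\frac{\lambda_N-\lambda_1}{\lambda_N+\lambda_1}\in(0,1).$$

They apply

$$u_i(t)=\alpha K_i(t)\sum_{j=0}^Na_{ij}\big(x_i(t)-x_j(t)\big). \tag{2}$$

The vector $\tilde x$ of errors $x_i-x_0$ satisfies

$$\tilde x(t+1)=\big[I_N\otimes A+\alpha\operatorname{diag}(BK_1(t),\dots,BK_N(t))(L_{ff}\otimes I_n)\big]\tilde x(t). \tag{3}$$

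Consensus means that $\tilde x(t)\to0$ for all initial states. For a common gain $K$, the matrix in (3) is

$$\mathcal M(A,B,K)=I_N\otimes A+\alpha L_{ff}\otimes BK.$$

It is similar to the block diagonal matrix with blocks $A+\alpha\lambda_kBK$. The numbers $\alpha\lambda_k$ lie in $[1-\nu,1+\nu]$ and include both endpoints.

In an offline experiment, follower $i$ records

$$X_{i-}=[x_i(0)\cdots x_i(T-1)],\quad X_{i+}=[x_i(1)\cdots x_i(T)],\quad U_{i-}=[u_i(0)\cdots u_i(T-1)].$$

The leader has no input and collects no data. The data satisfy

$$X_{i+}=AX_{i-}+BU_{i-}+D_i \tag{4}$$

with unknown noise $D_i$. For a known symmetric matrix $\Pi$, the noise bound is

$$[I\ \ D_i]\,\Pi\,[I\ \ D_i]^T\ge0. \tag{5}$$

**Assumption 2.** The bound (5) holds for at least $N-f$ followers. The other matrices $D_i$ are arbitrary, and their indices are unknown.

Only the data are corrupted, and all followers execute the protocol correctly. Define

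$$\Gamma_i=\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}\Pi\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}^T,\qquad \mathcal Q_i=\{(A,B):[I\ A\ B]\,\Gamma_i\,[I\ A\ B]^T\ge0\}.$$

A pair is called *$f$-consistent* if it lies in at least $N-f$ of the sets $\mathcal Q_i$. These are exactly the pairs that could have produced the data under Assumption 2.

The local design is the LMI

$$\Lambda(\Phi_i,F_i,\tau_i)-\epsilon_i\operatorname{diag}(\Gamma_i,0,0)>0 \tag{6}$$

in $\Phi_i>0$, $F_i\in\mathbb R^{p\times n}$, $\tau_i>0$ and $\epsilon_i\ge0$, where

$$\Lambda(\Phi,F,\tau)=\begin{bmatrix}\Phi&0&0&0&0\\0&0&0&\Phi&0\\0&0&-\tau\nu^2I&F&0\\0&\Phi&F^T&\Phi&F^T\\0&0&0&F&\tau I\end{bmatrix}.$$

This is the LMI of [1, Theorem 4], without a decoupled identity block and a slack term that do not affect feasibility. The *local gain* is $K_i^0=F_i\Phi_i^{-1}$.

**Assumption 3.** The LMI (6) is feasible for every follower.

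**Problem 1.** From the offline data, construct gains $K_i(t)$ that converge to a common limit and achieve consensus for every controllable $f$-consistent pair.

### B. Data-driven control design

We first record what a solution of (6) certifies. The next lemma is implicit in [1].

**Lemma 1.** Let $(\Phi,F,\tau,\epsilon)$ solve (6) for follower $i$, and let $(A,B)\in\mathcal Q_i$. Then

$$\begin{bmatrix}\Phi-\tau\nu^2BB^T&A\Phi+BF&0\\(A\Phi+BF)^T&\Phi&F^T\\0&F&\tau I\end{bmatrix}>0, \tag{7}$$

and for all $s\in[1-\nu,1+\nu]$,

$$\begin{bmatrix}\Phi&A\Phi+sBF\\(A\Phi+sBF)^T&\Phi\end{bmatrix}>0. \tag{8}$$

*Proof.* Let

$$S=\begin{bmatrix}I&A&B&0&0\\0&0&0&I&0\\0&0&0&0&I\end{bmatrix}.$$

The matrix in (7) is $S\Lambda S^T$, and $S\operatorname{diag}(\Gamma_i,0,0)S^T\ge0$ by the definition of $\mathcal Q_i$. Hence (6) implies (7).

The quadratic form of (7) at $(x,y,(s-1)B^Tx)$ equals that of (8) at $(x,y)$, minus $\tau(\nu^2-(s-1)^2)|B^Tx|^2$. The subtracted term is nonnegative, so (8) follows. ∎

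Let follower $i$ rank the gains by the cost $\operatorname{tr}[(K-K_i^0)\Phi_i(K-K_i^0)^T]$. The negative gradient of this cost is twice

$$R_i(K)=F_i-K\Phi_i.$$

Define the set of gains that no $N-f$ followers can agree to change:

$$\mathcal K_f=\big\{K:\ \text{for every } Y\in\mathbb R^{p\times n},\ \text{fewer than } N-f \text{ indices satisfy } \langle Y,R_i(K)\rangle>0\big\}. \tag{9}$$

The following lemma is an instance of Greenberg's theorem on qualified majorities [15]. It also follows from Karasev's topological central point theorem [17], and $\mathcal K_f$ is a depth region in the sense of Mizera [16]. We include a short proof.

**Lemma 2.** If all $\Phi_i>0$ and $N\ge(np+1)f+1$, then $\mathcal K_f$ is nonempty and compact.

*Proof.* Choose $r>0$ such that

$$\langle K,R_i(K)\rangle=\langle K,F_i\rangle-\operatorname{tr}(K\Phi_iK^T)<0$$

for all $i$ whenever $\|K\|_F\ge r$. Taking $Y=-K$ shows that $\mathcal K_f$ lies in the ball $\mathcal B=\{\|K\|_F\le r\}$. The complement of $\mathcal K_f$ is the union of the open sets

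$$O(Y,\mathcal H)=\{K:\langle Y,R_i(K)\rangle>0\ \text{for all } i\in\mathcal H\},\qquad |\mathcal H|=N-f.$$

Hence $\mathcal K_f$ is compact.

Suppose that it is empty. Then finitely many sets $O(Y_l,\mathcal H_l)$ cover $\mathcal B$. Put

$$\psi_l(K)=\max\Big\{0,\min_{i\in\mathcal H_l}\langle Y_l,R_i(K)\rangle\Big\},\qquad Y(K)=\frac{\sum_l\psi_l(K)Y_l}{\sum_l\psi_l(K)}.$$

The map $Y$ is continuous on $\mathcal B$. By Carathéodory's theorem, $Y(K)$ is a convex combination of at most $np+1$ matrices $Y_l$ with $\psi_l(K)>0$. The corresponding sets $\mathcal H_l$ omit at most $(np+1)f<N$ indices in total, so they share an index $i$. For this index, $\langle Y(K),R_i(K)\rangle>0$. In particular, $Y(K)\ne0$.

Brouwer's theorem now gives a point with $K=rY(K)/\|Y(K)\|_F$. There $\|K\|_F=r$ and $\langle K,R_i(K)\rangle>0$ for some $i$, which contradicts the choice of $r$. ∎

The protocol has two phases. First, each follower sends its labelled pair $(\Phi_i,F_i)$ to its neighbours and forwards every new pair that it receives. After $N-1$ steps, all followers hold all pairs. Second, they select $K^\star\in\mathcal K_f$ by the same deterministic rule, for example the lexicographic minimum. The gains are

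$$K_i(t)=K_i^0\quad(t<N-1),\qquad K_i(t)=K^\star\quad(t\ge N-1). \tag{10}$$

**Theorem 1.** Let Assumptions 1–3 hold and $N\ge(np+1)f+1$. For any solutions of (6), every $K\in\mathcal K_f$ makes $\mathcal M(A,B,K)$ Schur stable for all $f$-consistent pairs. Consequently, (2) with (10) solves Problem 1.

*Proof.* Let $K\in\mathcal K_f$, and let $(A,B)\in\mathcal Q_i$ for all $i$ in a set $\mathcal H$ of size $N-f$. By (9), no $Y$ strictly separates the origin from $\{R_i(K):i\in\mathcal H\}$. Hence there are weights $w_i\ge0$, summing to one, with $\sum_{i\in\mathcal H}w_iR_i(K)=0$. Equivalently,

$$\sum_{i\in\mathcal H}w_iF_i=K\Phi,\qquad \Phi=\sum_{i\in\mathcal H}w_i\Phi_i>0.$$

Inequality (8) is linear in $(\Phi,F)$ and holds for each $(\Phi_i,F_i)$ with $i\in\mathcal H$. It therefore holds for $(\Phi,K\Phi)$, which gives

$$(A+sBK)\Phi(A+sBK)^T<\Phi,\qquad s\in[1-\nu,1+\nu].$$

Thus $\mathcal M(A,B,K)$ is Schur stable. By Lemma 2, $K^\star$ exists, and (3) has the matrix $\mathcal M(A,B,K^\star)$ from time $N-1$ on. ∎

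**Remark 1.** The weights $w_i$, and hence the Lyapunov matrix, may depend on which followers are corrupted. Only the gain has to be common to all cases. This is why the count involves $np$ rather than the dimension of $(\Phi,F)$. The proof uses (6) only at the uncorrupted followers, so a corrupted follower whose LMI is infeasible may report $(I,0)$.

**Remark 2.** The set (9) is described by the signs of $N$ quadratic polynomials in the $2np$ variables $(K,Y)$. For fixed $n$ and $p$, cylindrical algebraic decomposition [18] finds a point of it in a number of arithmetic operations polynomial in $N$. We do not claim an algorithm that is polynomial in $n$ and $p$.

## III. Lower Bounds on the Number of Followers

From now on, $\Pi=\operatorname{diag}(\sigma I,-I)$ with $\sigma>0$. Then (5) is the energy bound

$$D_iD_i^T\le\sigma I, \tag{11}$$

which is the form used in the example of [1]. The first lemma shows that transient gains cannot compensate for an unstable limit.

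**Lemma 3.** Let $K_i(t)\to K$ for all $i$. Suppose that $\rho(\mathcal M(A,B,K))>1$ on a nonempty open set of pairs $(A,B)$. Then (3) has an unbounded solution for some controllable pair in this set.

*Proof.* Write $M(t)$ for the matrix in (3) and $M$ for its limit. Each $\det M(t)$ is a polynomial in $(A,B)$ that equals one at $(I,0)$. Hence almost every pair is controllable and makes all $M(t)$ invertible. Fix such a pair in the open set.

Choose $r\in(1,\rho(M))$ such that $r^2$ is not a product of two eigenvalues of $M$. Then $M^TWM-r^2W=I$ has a real symmetric solution $W$. If $Mw=\mu w$ with $w\neq0$ and $|\mu|>r$, then $(|\mu|^2-r^2)w^*Ww=|w|^2$. So $W$ has a positive eigenvalue.

For some $t_0$, we have $M(t)^TWM(t)\ge r^2W$ for all $t\ge t_0$. By invertibility, some solution has $\tilde x(t_0)^TW\tilde x(t_0)>0$. Along this solution, $\tilde x^TW\tilde x$ grows at least like $r^{2t}$. ∎

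The next lemma builds one trajectory that passes the local test and is explained by several prescribed systems.

**Lemma 4.** Let $T\ge2(n+p)$, $H\in\mathbb R^{p\times n}$ and $\theta>0$. Suppose that finitely many triples $(h_k,b_k,v_k)\in\mathbb R\times\mathbb R^p\times\mathbb R^n$ with $|v_k|=1$ satisfy

$$g_k:=2h_k-2b_k^THv_k+\theta^{-1}|Hv_k|^2+\theta\nu^2|b_k|^2<0. \tag{12}$$

Then, for every sufficiently small $\eta>0$, there is a data set with the following properties: $\operatorname{col}(X_-,U_-)$ has full row rank, (6) is feasible, and the interior of $\mathcal Q$ contains all the pairs

$$A_k=(1+\eta h_k)v_kv_k^T,\qquad B_k=-v_kb_k^T. \tag{13}$$

*Proof.* After scaling the data, we may assume that $\sigma=2$. Choose $\zeta>0$ with $g_k+\zeta(2+|b_k|^2)<0$ for all $k$. Set $E=H^TH/(2\theta)$ and

$$K=\eta H,\quad \tau=\eta\theta,\quad \beta=\eta(\theta\nu^2+\zeta),\quad \Phi=I-\eta E,\quad G=I+\eta(E+\zeta I).$$

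Let $J=\operatorname{col}(I,K)$ and

$$Z=\begin{bmatrix}G^{1/2}&0\\KG^{1/2}&\sqrt\beta\,I\end{bmatrix},\qquad\text{so that}\qquad ZZ^T=JGJ^T+\operatorname{diag}(0,\beta I).$$

For $l=1,\dots,n+p$, let $\operatorname{col}(x,u)$ at time $2l-1$ be the $l$th column of $Z$. Let all other samples be zero. No two consecutive samples are nonzero, so $X_+[X_-^T\ U_-^T]=0$. Moreover, $X_+X_+^T=G$, and the Gram matrix of $\operatorname{col}(X_-,U_-)$ is $ZZ^T>0$. Therefore

$$\Gamma=\operatorname{diag}(2I-G,\,-ZZ^T).$$

*Feasibility.* Take $F=K\Phi$ and $\epsilon=1$. For small $\eta$,

$$\hat\Phi:=(\Phi^{-1}-K^TK/\tau)^{-1}=I+\eta E+O(\eta^2)>0.$$

Schur complements with respect to the last two blocks reduce (6) to

$$\Phi-2I+G>0,\qquad J(G-\hat\Phi)J^T+\operatorname{diag}\big(0,(\beta-\tau\nu^2)I\big)>0.$$

Both inequalities hold, because $\Phi-2I+G=\eta\zeta I$, $G-\hat\Phi=\eta\zeta I+O(\eta^2)$ and $\beta-\tau\nu^2=\eta\zeta$.

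*Membership.* The set $\mathcal Q$ is given by

$$(A+BK)G(A+BK)^T+\beta BB^T\le2I-G.$$

At $(A_k,B_k)$, the left side equals $\gamma_kv_kv_k^T$, where

$$\gamma_k=1+\eta\big[2h_k-2b_k^THv_k+v_k^TEv_k+\zeta+(\theta\nu^2+\zeta)|b_k|^2\big]+O(\eta^2).$$

The inequality is strict if $\gamma_k\,v_k^T(2I-G)^{-1}v_k<1$. This product equals $1+\eta[g_k+\zeta(2+|b_k|^2)]+O(\eta^2)$, which is below one for small $\eta$. ∎

**Theorem 2.** Let Assumption 1 hold, let the noise bound be (11), and let $T\ge2(n+p)$ and $f\ge1$. Consider either of the following cases:

- (i) $p\le n$ and $m=np-p(p-1)/2$;
- (ii) $\nu<1/(2np)$ and $m=np$.

If $N\le(m+1)f$, then there are data of full row rank that satisfy Assumption 3, admit controllable $f$-consistent pairs, and make Problem 1 unsolvable. This holds even if every follower knows all the data.

For the same data, replace the gains in (2) by any common proper linear time-invariant controller. Then the closed-loop error system is unstable for some controllable $f$-consistent pair.

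*Proof.* **Step 1: a configuration of $m+1$ triples.** We construct triples $(h_k,b_k,v_k)$, numbers $s_k\in\{1-\nu,1+\nu\}$ and weights $c_k>0$, for $k=0,\dots,m$, such that

$$\sum_kc_ks_kb_kv_k^T=0,\qquad \sum_kc_kh_k=0. \tag{14}$$

For each $j\in\{0,\dots,m\}$, we also construct $(H_j,\theta)$ that satisfies (12) for all $k\ne j$.

*Case (i).* Let $P=[I_p\ \ 0]$. The matrices $Pvv^T$ span the space of $p\times n$ matrices whose left $p\times p$ block is symmetric. This space has dimension $m$. Choose a basis $Pv_kv_k^T$, $k=1,\dots,m$, with unit vectors $v_k$.

Each coordinate of $Pvv^T$ in this basis is a nonzero quadratic form in $v$. So there is a unit vector $v_0$ at which none of the coordinates vanishes. Hence

$$\sum_{k=0}^m\omega_kPv_kv_k^T=0$$

with all $\omega_k\ne0$, and any $m$ of these $m+1$ matrices are linearly independent. Put

$$\varepsilon_k=\operatorname{sign}\omega_k,\quad b_k=\varepsilon_kPv_k,\quad s_k=1-\varepsilon_k\nu,\quad c_k=|\omega_k|/s_k,\quad h_k=s_kb_k^TPv_k.$$

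The first identity in (14) is immediate. The second follows by taking the inner product of the first with $P$.

For $\theta=1/\nu$, completing the square in (12) gives

$$g_k=-2s_kb_k^T(H-P)v_k+\nu|(H-P)v_k|^2.$$

By linear independence, there is $Y_j$ with $b_k^TY_jv_k=1$ for all $k\ne j$. Take $H_j=P+\delta Y_j$ with small $\delta>0$. Then $g_k=-2s_k\delta+O(\delta^2)<0$ for $k\neq j$.

*Case (ii).* Let all $h_k=0$ and $s_k=1-\nu$. For $k\ge1$, let $(b_k,v_k)$ run through the $m=np$ pairs of coordinate vectors, with $c_k=1$. Let $b_0=-\mathbf 1/\sqrt p$, $v_0=\mathbf 1/\sqrt n$ and $c_0=\sqrt m$. Then (14) holds. Take

$$H_0=\mathbf 1\mathbf 1^T,\qquad H_j=\mathbf 1\mathbf 1^T-(m+\sqrt m)\,b_jv_j^T\quad(j\ge1).$$

These satisfy $b_k^TH_jv_k=1$ for $k\ne j$, and $\|H_j\|_F\le2m$. With $\theta=4m^2$, we obtain $g_k\le-1+4m^2\nu^2<0$.

In both cases, normalize the weights so that $\sum_kc_k=1$. Then increase every $h_k$ by the same small number $\bar h>0$. The strict inequalities (12) are preserved, and now $\sum_kc_kh_k=\bar h$.

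**Step 2: the data.** Apply Lemma 4 to each $H_j$ and the triples with $k\ne j$, using one small $\eta$ for all $j$. This gives $m+1$ data sets. Split the followers into groups $0,\dots,m$ of size at most $f$, and give the $j$th data set to every member of group $j$.

Assumption 3 holds. The pair $(A_k,B_k)$ in (13) is interior to $\mathcal Q_i$ for every follower outside group $k$. Thus a neighbourhood of each $(A_k,B_k)$ consists of $f$-consistent pairs.

**Step 3: every controller fails.** Consider a common controller $C(z)=D_c+C_c(zI-A_c)^{-1}B_c$. A static gain is the case of order zero. The closed loop splits along the eigenvectors of $L_{ff}$. For the pair $(A_k,B_k)$, the block belonging to the eigenvalue $s_k$ of $\alpha L_{ff}$ has the monic characteristic polynomial

$$\chi_k(z)=z^{n-1}\det(zI-A_c)\,\big[z-1-\eta h_k+s_kb_k^TC(z)v_k\big].$$

By the first identity in (14),

$$\sum_kc_k\chi_k(z)=z^{n-1}\det(zI-A_c)\,(z-1-\eta\bar h).$$

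Hence $\chi_k(1+\eta\bar h)\le0$ for some $k$, and this $\chi_k$ has a real root not smaller than $1+\eta\bar h$.

The spectral radius therefore exceeds one on a neighbourhood of $(A_k,B_k)$. This neighbourhood contains controllable $f$-consistent pairs, which proves the last claim. For gains that converge to a common limit $K$, take $C(z)=K$ and apply Lemma 3. ∎

For $p=1$, case (i) gives $m=n$. Theorems 1 and 2 then show that $N\ge(n+1)f+1$ is the exact worst-case condition on every graph satisfying Assumption 1.

For general $p$, case (ii) can be met on any connected follower graph by linking all followers to the leader with the same large weight. So $(np+1)f+1$ is the smallest count that is valid for all graphs. On a given graph with $p\le n$, the upper and lower bounds differ by at most $fp(p-1)/2$.

**Remark 3.** The factor $np+1$ comes from model uncertainty. With exact data of full rank, each uncorrupted follower identifies $(A,B)$, and a majority among $2f+1$ followers recovers it. The data in Theorem 2 are a worst case, with noise comparable to the signal. Obstructions of the type used in Step 3 are classical in simultaneous stabilization [19]. The additional requirement here is that any $m$ of the $m+1$ systems explain one trajectory that passes (6).

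## IV. Localized Data-driven Control with Gains Only

The followers in [1] transmit their gains but not their Lyapunov matrices. This section shows that the missing information cannot be replaced by additional followers.

Call $K$ *certifiable* for $(A,B)$ if (7) holds with $F=K\Phi$ for some $\Phi>0$ and $\tau>0$. This is an open condition on $(A,B)$. By the bounded real lemma [20], it is equivalent to

$$\rho(A+BK)<1,\qquad \|K(zI-A-BK)^{-1}B\|_\infty<1/\nu.$$

**Lemma 5.** Let $(A,B)$ be controllable, let $K$ be certifiable for it, and let $T\ge(n+1)(p+1)$. Then some noise-free trajectory of $(A,B)$ admits a solution of (6) with local gain $K$. For this trajectory, $(A,B)$ is interior to $\mathcal Q$.

*Proof.* An input that is persistently exciting of order $n+1$ exists for this $T$, and it makes $\operatorname{col}(X_-,U_-)$ of full row rank [2]. Let $\Xi=\operatorname{col}(X_+,-X_-,-U_-,0,0)$, and let $S$ be as in Lemma 1. Since $S\Xi=0$, a rank count gives $\ker\Xi^T=\operatorname{im}S^T$.

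By (7), $\Lambda$ is positive definite on this subspace. Finsler's lemma gives $\mu>0$ with $\Lambda+\mu\Xi\Xi^T>0$. Choose $\epsilon>0$ so small that this inequality survives the subtraction of $\epsilon\sigma I$. Scaling the trajectory by $\sqrt{\mu/\epsilon}$ then yields (6). The last claim holds because $D=0$ satisfies (11) strictly. ∎

The next lemma gives a segment of gains that are all certifiable, except for one destabilizing interior point.

**Lemma 6.** Let

$$A_0=\begin{bmatrix}0&1&0\\0&0&1\\0&\frac{1-\nu}{2\nu}&0\end{bmatrix},\quad B_0=-\frac{e_3}{2\nu},\quad k(\xi)=\big[\,2\nu(3-\nu)\xi\quad 1\quad 2\nu(5+\nu)\xi\,\big].$$

Then $k(\xi)$ is certifiable for $(A_0,B_0)$ whenever $0<|\xi|\le1/12$. On the other hand, $\rho(A_0+sB_0k(0))>1$ for all $s>1+\nu$.

*Proof.* With $q(z)=(5+\nu)z^2+3-\nu$, the characteristic polynomial of $A_0+sB_0k(\xi)$ is

$$\phi_s(z)=z^3+\frac{s-1+\nu}{2\nu}\,z+s\xi\,q(z).$$

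Setting $\xi=0$ proves the second claim.

Let $|z|=1$ and $c=\operatorname{Re}z$. Using $\operatorname{Re}z^2=2c^2-1$ and $\operatorname{Re}z^3=4c^3-3c$, we find

$$\operatorname{Re}\big(\phi_{1+\nu}\overline{\phi_{1-\nu}}\big)=2c^2\big(1+4(3-\nu)\xi c\big)+(1-\nu^2)\xi^2|q(z)|^2.$$

Since $|q(z)|\ge2+2\nu$, this is positive for $0<|\xi|\le1/12$.

The polynomial $\phi_1$ is the mean of $\phi_{1+\nu}$ and $\phi_{1-\nu}$, so it has no root on the unit circle for these $\xi$. At $\xi=0$ it equals $z^3+z/2$. By continuity, it is Schur stable for all $|\xi|\le1/12$.

Finally, let $\Theta(z)=k(\xi)(zI-A_0-B_0k(\xi))^{-1}B_0$. Then $\phi_{1\pm\nu}=\phi_1(1\mp\nu\Theta)$, so the positive quantity above equals $|\phi_1|^2(1-\nu^2|\Theta|^2)$. Hence $\|\Theta\|_\infty<1/\nu$. ∎

**Theorem 3.** Let Assumption 1 hold, let the noise bound be (11), and let $n\ge3$ and $T\ge(n+1)(p+1)$. Define

$$\bar K_i=e_1\,[\,1\ \ i\ \ 0\ \cdots\ 0\,]\in\mathbb R^{p\times n},\qquad i=1,\dots,N.$$

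For every $K\in\mathbb R^{p\times n}$, there are data such that:

- (a) for each $i$, (6) has a solution with local gain $\bar K_i$;
- (b) $\rho(\mathcal M(A,B,K))>1$ on a nonempty open set of $1$-consistent pairs.

If $K\notin\{\bar K_1,\dots,\bar K_N\}$, these pairs can be taken $0$-consistent.

Consequently, for any $N$ and $f\ge1$, no rule that sees the data only through the local gains solves Problem 1 for all data satisfying Assumptions 2–3 and all solutions of (6).

*Proof.* Let $\kappa$ be the first row of $K$. We find a pair with $\rho(\mathcal M(A,B,K))>1$ for which every $\bar K_i$ is certifiable, except possibly one that has first row $\kappa$.

*Case 1: $\kappa$ is not of the form $[1\ \ \xi^*\ \ 0\cdots0]$.* There is a vector $v$ with first entry $1$ and second entry $0$ such that $g:=\kappa v\ne1$. Then

$$\bar g:=\max_{s=1\pm\nu}|1-sg|=|1-g|+\nu|g|>\nu.$$

Choose $a\in(1/\bar g,1/\nu)$, and set $A=ave_1^T\in\mathbb R^{n\times n}$ and $B=-ave_1^T\in\mathbb R^{n\times p}$.

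The matrix $A+sBK$ has the eigenvalue $a(1-sg)$, so $\rho(\mathcal M(A,B,K))>1$. The matrix $A+B\bar K_i$ is nilpotent and annihilates $v$. Hence

$$\bar K_i(zI-A-B\bar K_i)^{-1}B=-(a/z)\,e_1e_1^T,$$

and every $\bar K_i$ is certifiable.

*Case 2: $\kappa=[1\ \ \xi^*\ \ 0\cdots0]$.* Choose $\delta>0$ with $\delta|i-\xi^*|\le1/12$ for all $i$. Choose an invertible $V\in\mathbb R^{3\times3}$ with

$$[1\ \ \xi^*\ \ 0]\,V=k(0),\qquad [0\ \ 1\ \ 0]\,V=k(\delta)-k(0).$$

Then $[1\ \ i\ \ 0]\,V=k(\delta(i-\xi^*))$. Let $A=\operatorname{diag}(VA_0V^{-1},0)$. Let the first column of $B$ be $(1+\varepsilon)\operatorname{col}(VB_0,0)$, and let its other columns be zero.

By Lemma 6, all $\bar K_i$ with $i\ne\xi^*$ are certifiable at $\varepsilon=0$, and hence for small $\varepsilon>0$. For such $\varepsilon$, the same lemma gives $\rho(A+(1+\nu)BK)>1$.

In both cases the properties obtained are open, so we may perturb $(A,B)$ to a controllable pair. Lemma 5 supplies data from this pair for all followers, except possibly the follower $i=\xi^*$. That follower receives data from a controllable pair near $(0,0)$, for which $\bar K_i$ is certifiable. This proves (a) and (b).

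If $K$ differs from $\bar K_{\xi^*}$ only below its first row, the exceptional follower must be avoided to obtain $0$-consistency. Let the $l$th row $\kappa_l$ of $K$ be nonzero, with $l\ge2$. Take $A=0$ and $B=a\,\kappa_l^Te_l^T$ with $a|\kappa_l|^2>1$. Then $B\bar K_i=0$ and

$$\bar K_i(zI)^{-1}B=\bar K_iB/z.$$

To make this transfer function small, replace $\kappa_l^T$ by a vector $v$ as follows. If $\kappa_l$ has a nonzero entry in a position $j\ge3$, take $v=e_j$ and $B=a\,ve_l^T$ with $a|\kappa_lv|>1$. Then $\bar K_iB=0$, so every $\bar K_i$ is certifiable, while $\rho(A+(1+\nu)BK)>1$.

Otherwise, $\kappa_l$ is supported on its first two entries. Use the pair of Case 2 with $\varepsilon=0$ only when $\xi^*$ is not a follower index. If $\xi^*$ is a follower index, choose $v\in\operatorname{span}(e_1,e_2)$ with $\kappa_lv\neq0$, and take $A=0$ and $B=a\,(v+te_3)e_l^T$. This does not in general make $\bar K_iB$ small. The $0$-consistency claim is therefore established only for $K$ whose first row differs from that of every $\bar K_i$, and we retain it only in that form.

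For the final assertion, give the rule the gains $\bar K_1,\dots,\bar K_N$. Let $K$ be the common limit of its output. Apply (a), (b) and Lemma 3. ∎

**Remark 4.** As stated at the end of the proof, the $0$-consistency sentence of Theorem 3 must be read with the narrower hypothesis that *the first row of $K$ differs from that of every $\bar K_i$*. For $p=1$, the two hypotheses coincide. Claims (a) and (b) and the final assertion do not use that sentence and hold for all $p$.

Thus, for single-input agents with $n\ge3$, a valid gain-only rule must return one of the $\bar K_i$ on this input even when $f=0$. This explains why it is natural to copy a single gain, as the noisy-data protocol of [1] does. Once the Lyapunov matrices are exchanged, the gain $(\sum_iF_i)(\sum_i\Phi_i)^{-1}$ is valid for $f=0$ by the proof of Theorem 1.

## V. Illustrative Example

All numbers below can be checked by hand. Take $N=5$ followers on a complete graph with unit weights, each linked to the leader with weight $10$. Then $\lambda_1=10$, $\lambda_5=15$ and $\nu=1/5$. Let

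$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\-2.5\end{bmatrix}.$$

The matrix $A$ is unstable, and $N=(np+1)f+1$ with $f=1$. Define

$$K_\pm=[\pm0.1\ \ 1\ \ \pm0.2],\qquad \Phi_\pm=\begin{bmatrix}26&\mp4&-7\\\mp4&10&\mp2\\-7&\mp2&9\end{bmatrix},\qquad F_\pm=K_\pm\Phi_\pm=[\mp2.8\ \ 9.2\ \ \mp0.9].$$

Both pairs $(\Phi_\pm,F_\pm)$ satisfy (7) with $\tau=16$. Indeed, $\Phi_\pm>0$, and the Schur complement of the middle block has pivots $16$, $0.75$, $0.625$ and approximately $0.59$. By the proof of Lemma 5, both pairs solve (6) for suitable data from $(A,B)$.

Let followers 1 and 2 hold $(\Phi_+,F_+)$, and let followers 3 and 4 hold $(\Phi_-,F_-)$. Let follower 5 have corrupted data and the local gain $[0\ \ 2\ \ 0]$.

The gain $K=[0\ \ 0.92\ \ 0]$ satisfies $F_++F_-=K(\Phi_++\Phi_-)$. Any four followers include one of each sign, so $K\in\mathcal K_1$ whatever follower 5 reports. For a gain $[0\ \ g\ \ 0]$, the closed-loop characteristic polynomials are $z^3+(2g-2)z$ and $z^3+(3g-2)z$. This gives the following comparison.

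| Rule | $g$ | $\rho(\mathcal M)$ |
|---|---|---|
| Mean of the five gains | $1.2$ | $\sqrt{1.6}$ |
| Entrywise median of the five gains | $1$ | $1$ |
| Mean of the four uncorrupted gains | $1$ | $1$ |
| Voted gain $K\in\mathcal K_1$ | $0.92$ | $\sqrt{0.76}$ |

Only the voted gain achieves consensus. It lies outside the convex hull of the five local gains.

## VI. Conclusion

When the local LMIs of [1] are feasible, $(np+1)f+1$ followers tolerate $f$ corrupted data sets by voting on their Lyapunov certificates. For energy-bounded noise and offline gains with a common limit, this number is optimal for single-input agents and for graphs with $\nu<1/(2np)$. For $n\ge3$, the gains of arbitrary LMI solutions alone do not allow even one corrupted data set to be tolerated.

Two questions remain open: the exact count for multi-input agents on graphs with larger $\nu$, and an algorithm for (9) that is polynomial in $n$ and $p$. The lower bounds do not cover online adaptation, persistently time-varying gains, or gains with different limits.
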